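\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\Lm}[1]{\big\|#1\big\|_{L^m}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Vanilla Gradient Descent for Asymmetric Matrix Completion on Fixed Sampling Patterns: Linear Convergence from $O(rn)$ Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
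\maketitle

\begin{abstract}
Convergence proofs for unregularized gradient descent in matrix completion rely on a random sampling pattern. This paper treats a fixed pattern and a rank-$r$ target with uniformly random singular vectors. We prove that vanilla gradient descent with spectral initialization and a constant step size converges linearly on every nearly regular pattern with sufficient degree and spectral expansion. The required expansion does not depend on the rank. For matrices with both dimensions of order $n$ and condition number $\kappa$, it suffices to observe $O(\kappa^2n(r+\log n))$ entries if the pattern is transitive, and $O(\kappa^2rn)$ entries on any Ramanujan pattern or a typical Bernoulli pattern if $r\ge n^{\delta}$ for a fixed $\delta>0$. For bounded $\kappa$ and $r\ge\log n$, these counts match the number of degrees of freedom up to a constant. Earlier exact recovery guarantees on fixed expanders need order $r^2n$ entries, even for convex relaxation. The proof uses no leave-one-out sequences. It bounds the derivative of the error with respect to the target, and shows that an error with a small derivative interacts with the pattern like independent Gaussian noise, apart from a local imbalance that evolves by a random walk on the pattern.
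\end{abstract}

\section{Introduction}

Let $M_\star\in\R^{d_1\times d_2}$ have rank $r$, and put $n=d_1+d_2$. In matrix completion one sees only the entries indexed by a pattern $\Omega\subset[d_1]\times[d_2]$. Write $\mathcal P_\Omega$ for the map that sets all other entries to zero. The simplest method for recovering $M_\star$ is vanilla gradient descent (VGD) on
\begin{equation}\label{eq:f}
f(X,Y)=\frac1{2p}\fro{\mathcal P_\Omega(XY^\top-M_\star)}^2,\qquad X\in\R^{d_1\times r},\quad Y\in\R^{d_2\times r},
\end{equation}
where $p$ is the sampling rate. It uses no penalty and no projection.

Zhang, Chen, Li, Pang and Gong \cite{zhang} proved that VGD with spectral initialization converges linearly under Bernoulli sampling. For a $\mu$-incoherent target with condition number $\kappa$ and $d_1\asymp d_2$, their theorem needs order $\mu^3r^3\kappa^{16}n\log n$ entries and a step size of order $1/(\sqrt{\mu rn}\,\kappa^4\smax)$. Their starting point is that the gradient flow of \eqref{eq:f} conserves the imbalance $X^\top X-Y^\top Y$.

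\subsection{Motivations}

The experiments in \cite{zhang} go well beyond their theorem. The targets there have random singular vectors, the step size is $1/(2\smax)$, and the ranks are a constant fraction of the dimension. Even a bound of order $\mu rn\log n$, the best possible for worst-case incoherent targets \cite{ct}, is vacuous at such ranks. An explanation has to use the randomness of the target.

This raises a second question. The conservation law holds for every $\Omega$, so does VGD need a random pattern at all? In applications the pattern is usually given. Leave-one-out analysis is then unavailable, and the standard substitute is the inequality
\begin{equation}\label{eq:old}
\op{W\circ(AB^\top)}\le\op W\|A\|_{2,\infty}\|B\|_{2,\infty},
\qquad W_{ij}\triangleq p^{-1}\mathbf 1_{\{(i,j)\in\Omega\}}-1,
\end{equation}
where $\circ$ is the entrywise product. For incoherent orthonormal $A,B$ and a Ramanujan pattern, the right side is small only if there are $\gtrsim r^2$ entries per row.

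A fixed sparse pattern also creates a new form of imbalance. Multiply row $i$ of $X$ by $1+q_i$ and row $j$ of $Y$ by $1+q_j$. To first order, the loss sees only $q_i+q_j$ for $(i,j)\in\Omega$. The conservation law controls the average imbalance, but says nothing about an imbalance that varies over the pattern. We show that this \emph{local imbalance} is the only part of the sampling error that does not behave like independent noise.

\subsection{Contributions}

\begin{itemize}
\item[1)] Theorem~\ref{thm:main} gives linear convergence of VGD on every fixed, nearly regular pattern with sufficient degree and expansion. The number of entries is linear in $r$, for ranks up to a constant fraction of the dimension. The step size may be $1/(2\smax)$, and the error bound holds for all iterations, both spectrally and entrywise.
\item[2)] We give a decoupling method that needs no randomness in the pattern (Lemmas~\ref{lem:torus}--\ref{lem:sampling}). It replaces \eqref{eq:old} by the bound that would hold for independent Gaussian $A$ and $B$, although both depend on the same data.
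\end{itemize}

\subsection{Related Work}

For random patterns, Keshavan et al.\ \cite{kmo} analyzed spectral initialization followed by regularized descent. Ma et al.\ \cite{ma} removed the incoherence penalty by leave-one-out analysis, and Chen et al.\ \cite{cll} treated rectangular matrices with a balancing penalty. Ma and Fattahi \cite{mf} studied small initialization. Approximate conservation of the imbalance was used for factorization and sensing in \cite{dhl,mlc}, and for completion in \cite{zhang}. St\"oger and Zhu \cite{sz} obtained a sample size linear in $r$ for factorized gradient descent with Gaussian measurements.

Several recent results are linear in $r$ for completion. Cai et al.\ \cite{cly} need $O(\mu rn\log n\log(n\kappa))$ entries for Riemannian descent with a multiscale initialization. The minimax order $\mu rn\log n$ is attained by nuclear norm minimization \cite{h1,yan} and by a nonconvex spectral iteration \cite{h2}. These results cover every incoherent target and depend on $\kappa$ weakly or not at all, and in those respects they are stronger than ours. They require a random pattern, and give nothing for $p<1$ once $r\gtrsim n/\log n$.

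For fixed expanders, Heiman et al.\ \cite{hss} proved approximate recovery. Bhojanapalli and Jain \cite{bj} proved exact recovery by nuclear norm minimization from $O(\mu^2r^2n)$ entries under a strong incoherence condition. Li et al.\ \cite{llr} analyzed alternating minimization. The last two results need a relative second singular value that decreases polynomially in $r$. Burnwal and Vidyasagar \cite{bv} treated rectangular Ramanujan patterns, and reported experiments in which the recoverable rank of a random target grows linearly with the degree. Theorem~\ref{thm:main} proves such a linear law for VGD. Identifiability of generic targets from a fixed pattern is studied in \cite{sc}.

Lemma~\ref{lem:torus} builds on the Gaussian rotation argument of Maurey and Pisier \cite{pisier}. Lemma~\ref{lem:wishart} follows the moment comparison ideas of Haagerup and Thorbj{\o}rnsen \cite{ht} and Buchholz \cite{buch}.

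\subsection{Organization}

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:main} states the theorem and outlines its proof, Section~\ref{sec:ex} applies it to specific patterns, and Section~\ref{sec:con} concludes. The appendices contain the full proof.

\section{Algorithms}\label{sec:alg}

We analyze the algorithm of \cite{zhang} without modification. Below, $\mathcal T_r$ is the truncated rank-$r$ singular value decomposition.

\begin{algorithm}[H]
\caption{Vanilla Gradient Descent (VGD)}\label{alg}
\begin{algorithmic}
\STATE Compute $U_0\Sigma_0V_0^\top=\mathcal T_r(p^{-1}\mathcal P_\Omega(M_\star))$, and set $X_0=U_0\Sigma_0^{1/2}$, $Y_0=V_0\Sigma_0^{1/2}$
\FOR{$k=0,1,2,\dots$}
\STATE $S_k=p^{-1}\mathcal P_\Omega(X_kY_k^\top-M_\star)$
\STATE $X_{k+1}=X_k-sS_kY_k$, \quad $Y_{k+1}=Y_k-sS_k^\top X_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $E_k=X_kY_k^\top-M_\star$, so that $S_k=E_k+W\circ E_k$. Omitting the index $k$ on the right,
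\begin{align}
E_{k+1}&=E-s\,(SYY^\top+XX^\top S)+s^2SYX^\top S,\label{eq:E}\\
X_{k+1}X_{k+1}^\top&=XX^\top-s\,(SYX^\top+XY^\top S^\top)+s^2SYY^\top S^\top,\label{eq:XX}
\end{align}
and symmetrically for $Y_{k+1}Y_{k+1}^\top$.

\section{Convergence Guarantees}\label{sec:main}

Throughout, $d_2\le d_1\le\beta d_2$ for a fixed $\beta$. The letters $c,C$ and the symbol $\lesssim$ refer to positive constants that depend only on $\beta$.

\begin{assumption}[Expanding Pattern]\label{as:pattern}
The pattern $\Omega$ is deterministic. For some $p\in(0,1]$ and $\gamma\in(0,1)$, the matrix $W$ in \eqref{eq:old} satisfies
\[
\op W\le\gamma\sqrt{d_1d_2},\qquad
\max_i\Big|\sum_jW_{ij}\Big|\le\gamma d_2,\qquad
\max_j\Big|\sum_iW_{ij}\Big|\le\gamma d_1 .
\]
\end{assumption}

For a biregular pattern of density $p$, this says only that the second singular value of the biadjacency matrix is at most $\gamma$ times the first.

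\begin{assumption}[Random Orthogonal Model, \cite{cr}]\label{as:haar}
$M_\star=U\Sigma V^\top$, where $U\in\R^{d_1\times r}$ and $V\in\R^{d_2\times r}$ are independent and uniformly distributed among matrices with orthonormal columns. The matrix $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$ is fixed, with largest entry $\smax$, smallest entry $\smin>0$, and $\kappa=\smax/\smin$.
\end{assumption}

Some assumption beyond incoherence is necessary, since a fixed pattern containing a quarter of all entries can fail to determine an incoherent matrix of rank two \cite[Claim 5.2]{bj}.

An \emph{automorphism} of the pattern is a pair of permutation matrices with $\Pi_1W\Pi_2^\top=W$. The pattern is \emph{transitive} if its automorphisms act transitively on the rows and on the columns. Define
\begin{equation}
\bar r=r+\log n,\qquad
\eta=\gamma+\sqrt{\frac{\bar r}{pd_2}},\qquad
\tau=\begin{cases}1,&\Omega\text{ transitive},\\[2pt]
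2+\Big\lceil\dfrac{\log(1/p)}{\log(1/\gamma)}\Big\rceil,&\text{otherwise}.\end{cases}
\end{equation}
In the second case $\tau$ bounds the mixing time of the random walk on the pattern.

\begin{theorem}\label{thm:main}
There are $c_0,C_0>0$, depending only on $\beta$, such that the following holds. Suppose that Assumptions~\ref{as:pattern} and \ref{as:haar} hold and that
\begin{equation}\label{eq:cond}
\kappa\tau^2\eta\le c_0,\qquad \frac1{n\smax}\le s\le\frac1{2\smax}.
\end{equation}
Then, with probability at least $1-n^{-20}$, Algorithm~\ref{alg} satisfies for all $k\ge0$
\begin{equation}\label{eq:main}
\op{E_k}+\frac{n}{\sqrt{\bar r\log n}}\max_{i,j}|(E_k)_{ij}|
\le C_0\,\tau\eta\,\smax\Big(1-\frac{s\smin}{8\tau}\Big)^k .
\end{equation}
\end{theorem}

Up to constants, the first condition in \eqref{eq:cond} is the pair of requirements
\begin{equation}
\gamma\le\frac{c}{\kappa\tau^2},\qquad pd_2\ge C\kappa^2\tau^4(r+\log n).
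\end{equation}
The rank enters only through the degree $pd_2$. In contrast, arguments based on \eqref{eq:old} need $\gamma\lesssim1/r$.

The proof uses $\Omega$ only through $W$, and applies whenever the weights $W_{ij}+1$ lie in $[0,1/p]$ and satisfy Assumption~\ref{as:pattern}. Thus any pattern that \emph{contains} a suitable expander is covered after the loss and the initialization are reweighted. The constraints on the weights are convex. Reweighting of this kind was introduced for semi-random patterns in \cite{cg}.

\subsection{Proof Roadmap}

\textbf{A random torus of targets.} Let $g=(G_1,G_2)$ with $G_a\in\R^{d_a\times r}$ have independent $N(0,1/n)$ entries. We realize $U=G_1(G_1^\top G_1)^{-1/2}$ and $V=G_2(G_2^\top G_2)^{-1/2}$, so every quantity in \eqref{eq:E} and \eqref{eq:XX} is a function of $g$. Take an independent copy $g'=(G_1',G_2')$ and put
\[
g_\theta=(G_1\cos\theta_1+G_1'\sin\theta_1,\ G_2\cos\theta_2+G_2'\sin\theta_2),\qquad\theta\in(\R/2\pi\mathbb Z)^2.
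\]
We analyze VGD for all targets on this torus at once. For a $C^1$ matrix-valued function $F$ defined near the torus, let $\|\dd F\|$ be the operator norm of its full derivative in $g$, with Frobenius norms on both sides. Set
\[
[F]=\sup_\theta\|\dd F(g_\theta)\|,\qquad
\tn F=\sup_\theta\big(\op{F(g_\theta)}+\|\dd F(g_\theta)\|\big).
\]
The product rule gives $\tn{FF'}\le\tn F\tn{F'}$.

\textbf{Fields and profiles.} The law of $g$ is invariant under the finite group of maps
\[
(G_1,G_2)\mapsto(\epsilon_1\Pi_1G_1J,\ \epsilon_2\Pi_2G_2J),
\]
where $\epsilon_1,\epsilon_2$ are signs, $(\Pi_1,\Pi_2)$ is an automorphism, and $J$ is a diagonal sign matrix. A \emph{field} is a $C^1$ function on an open invariant set that transforms in one of three ways:
\begin{itemize}
\item a \emph{left field} $A\in\R^{d_1\times r}$ becomes $\epsilon_1\Pi_1AJ$;
\item a \emph{right field} $B\in\R^{d_2\times r}$ becomes $\epsilon_2\Pi_2BJ$;
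\item a \emph{core field} $H\in\R^{r\times r}$ becomes $JHJ$.
\end{itemize}
A \emph{profile} $q$ is a deterministic family of diagonal $r\times r$ matrices, indexed by the rows or columns of $M_\star$ or by both, and constant on the orbits of the automorphisms. For any family of $r\times r$ matrices we write $\|q\|=\max_v\op{q_v}$. If $A$ has rows $a_i^\top$, then $A\star q$ has rows $a_i^\top q_i$. Profiles describe the local imbalance.

The main estimate is Lemma~\ref{lem:sampling}. For fields of unit norm, it says that $(W\circ AB^\top)B'$ equals $A\star q$ for some profile $q$, up to an error of norm $O(\eta)$.

\textbf{Mathematical induction.} We track the fields
\begin{gather*}
H_k=U^\top E_kV,\qquad A_k=E_kV-UH_k,\qquad B_k=E_k^\top U-VH_k^\top,\\
D_k=U^\top X_kX_k^\top U-\Sigma,\qquad D_k'=V^\top Y_kY_k^\top V-\Sigma .
\end{gather*}
Let $\rho=1-s\smin/(4\tau)$ and $x_t=\eta\smax\rho^t$.

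\begin{hypothesis}[Induction Hypothesis]\label{hyp}
For each $0\le t\le k$ there is a profile $Q_t$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\tn{A_t-U\star Q_t}$, $\tn{B_t-V\star Q_t}$ and $\tn{H_t}$ are at most $C_1x_t$;
\item $\|Q_t\|\le C_2\tau x_t$;
\item $\tn{D_t}$ and $\tn{D_t'}$ are at most $C_3\tau x_0$.
\end{enumerate}
\end{hypothesis}

The quantities in (a) contract as they would with full observations. The profile in (b) follows a lazy random walk on the pattern. Part (c) is a linearized form of the conservation of imbalance.

\section{Examples}\label{sec:ex}

\begin{corollary}[Transitive Patterns]
If $\Omega$ is transitive, $\gamma\le c/\kappa$ and $pd_2\ge C\kappa^2(r+\log n)$, then Theorem~\ref{thm:main} applies with $\tau=1$.
\end{corollary}

This covers the Ramanujan graphs of \cite{lps} and the incidence patterns of projective planes over finite fields. The latter have degree of order $\sqrt n$. For bounded $\kappa$ the corollary allows ranks of order $\sqrt n$ on them, whereas a condition quadratic in $r$ stops at $n^{1/4}$. It also covers circulant patterns $\{(i,j):j-i\in\mathcal S\bmod d\}$, for which $\gamma$ is the largest nontrivial normalized Fourier coefficient of $\mathcal S$. By Hoeffding's inequality, most sets of a given size have $\gamma\lesssim\sqrt{\log d/|\mathcal S|}$.

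\begin{corollary}[Ramanujan and Bernoulli Patterns]
Fix $\delta,\lambda>0$. Suppose that $r\ge n^\delta$ and that Assumption~\ref{as:pattern} holds with $\gamma=\lambda\sqrt{\log n/(pd_2)}$. Then Theorem~\ref{thm:main} applies whenever $pd_2\ge C'\kappa^2r$, where $C'$ depends only on $\beta,\delta,\lambda$.
\end{corollary}

\begin{proof}
A large $C'$ forces $n$ to be large. Then $\gamma\le n^{-\delta/4}$ and $1/p\le n$, so $\tau\le3+4/\delta$. Also $\log n\le r$, so $\kappa\eta\le(\lambda+2)/\sqrt{C'}$.
\end{proof}

Every biregular Ramanujan pattern satisfies this assumption on $\gamma$. So does a Bernoulli pattern, with probability at least $1-n^{-10}$, by the scalar and matrix Bernstein inequalities. Rank-$r$ matrices have $r(n-r)$ degrees of freedom, so both corollaries are optimal up to a constant for bounded $\kappa$ and $r\ge\log n$. They also apply to a product of two independent Gaussian factors, by conditioning on its singular values.

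\section{Conclusion}\label{sec:con}

For a target with random singular vectors, VGD needs neither regularization nor a random pattern, and a number of entries linear in the rank suffices. The theorem assumes noiseless data and a bounded aspect ratio, and it does not identify the constant in the phase transition. For non-transitive patterns of degree $n^{o(1)}$ it loses the factor $\tau^4$, which is at most polylogarithmic in $n$. We do not know whether this factor is necessary.

\appendices

\section{Proof of Theorem \ref{thm:main}}

Put $\varepsilon=\kappa\tau^2\eta\le c_0$ and $m=\lceil40\log n\rceil$. For small $c_0$, condition \eqref{eq:cond} implies that $n$ is large and that
\[
\bar r\le c_0^2\,pd_2,\qquad 1/p\le n,\qquad \eta\ge n^{-1/2},\qquad \kappa\tau\le\sqrt n .
\]
Assumption~\ref{as:pattern} gives, for every row and similarly for every column,
\begin{equation}\label{eq:W}
|W_{ij}|\le1/p,\qquad \sum_j|W_{ij}|\le3d_2,\qquad \sum_jW_{ij}^2\le3d_2/p .
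\end{equation}
Every statement below also holds with rows and columns exchanged.

The proof constructs a decreasing sequence of events, and each assertion is made on the current event. We write $F=\cO(x)$ if the torus lies in the domain of $F$ and $\tn F\le Cx$ on that event. Lemmas~\ref{lem:torus}--\ref{lem:sampling} are applied only to functions and bounds that are fixed before $g,g'$ are drawn. Each application removes probability at most $Cn^{-40}$, provided that the total removed so far is at most $n^{-20}$. There are at most $Cn^4$ applications, so this proviso always holds.

The first event is that both matrices $[G_a,G_a']\in\R^{d_a\times2r}$ have smallest singular value at least $c$. It fails with probability at most $2e^{-cn}\le n^{-40}$. On this event both components of every $g_\theta$ have smallest singular value at least $c$. The derivative of the polar factor is bounded by the inverse of the smallest singular value, so $U,V=\cO(1)$.

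For a seminorm $|\cdot|$, write $\osc|F|=\sup_{\theta,\theta'}|F(g_\theta)-F(g_{\theta'})|$. The next five lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Decoupling]\label{lem:torus}
Fix fields $F,F'$, a seminorm $|\cdot|$, and a bilinear map $\Phi$ into a finite-dimensional normed space. Let $\Gamma,\Gamma'$ be independent matrices of the same shapes as $F,F'$, with independent $N(0,1/n)$ entries. Outside an event of probability $Cn^{-40}$, the following hold whenever the torus lies in the domains of the fields.
\begin{enumerate}[label=(\alph*)]
\item $\osc|F|\le C[F]\,\Lm{|\Gamma|}$. If $F$ is a left or right field, the same bound holds for $\sup_\theta|F|$.
\item If neither field is a core field, then $\osc\|\Phi(F,F')\|\le C[F][F']\,\Lm{\|\Phi(\Gamma,\Gamma')\|}$. If one is left and the other is right, the same bound holds for $\sup_\theta\|\Phi(F,F')\|$.
\end{enumerate}
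\end{lemma}

Since $\Lm{\op\Gamma}\le C$, part (a) shows that
\begin{equation}\label{eq:free}
\tn F\le C[F]\qquad\text{for a left or right field }F.
\end{equation}

\begin{lemma}[Deterministic Centers]\label{lem:center}
Let the symmetry group act by linear isometries on a finite-dimensional normed space, and let $F$ be a measurable equivariant function of $g$ with values there. Suppose that $\osc\|F\|\le t$ on an event $\mathcal E$ of probability at least $1-\delta$, where $t$ is deterministic and $\delta\le1/4$. Then there is a deterministic invariant $h$ such that $\sup_\theta\|F(g_\theta)-h\|\le5t$ on $\mathcal E$, outside an event of probability $2\delta^2$.
\end{lemma}

Three bilinear maps describe the sampling operator and its derivative:
\begin{align*}
\Phi_1(A,B)&=W\circ(AB^\top), &&\text{with the spectral norm};\\
\Phi_2(A,B)&=\big[\,Z\mapsto(W\circ(AZ^\top))B\,\big], &&\text{with the Frobenius-to-Frobenius operator norm};\\
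\Phi_3(B,B')&=\Big(\sum_jW_{ij}\,b_jb_j'^\top\Big)_{i\le d_1}, &&\text{with the largest spectral norm over }i.
\end{align*}

\begin{lemma}[Action of the Pattern on Fields]\label{lem:sampling}Let $A$ be a left field, $B,B'$ right fields and $H$ a core field. Suppose their norms $\tn\cdot$ are at most the deterministic numbers $a,b,b',h$.
\begin{enumerate}[label=(\alph*)]
\item For a given profile $q$, $A\star q=\cO(a\|q\|)$. For a given $\Theta\in[0,1]^{r\times r}$, $\Theta\circ H=\cO(h)$.
\item On the torus, $\|\Phi_1(A,B)\|+\|\Phi_2(A,B)\|\le C\eta ab$ and $\|\Phi_3(B,B')\|\le Cbb'$.
\item There is a profile $q$, called a \emph{center} of $(B,B')$, such that $\|\Phi_3(B,B')-q\|\le C\eta bb'$ on the torus. It is also a center of $(B',B)$, it has $\|q\|\le Cbb'$, and
\begin{equation}\label{eq:key}
(W\circ(AB^\top))B'=A\star q+\cO(\eta abb').
\end{equation}
\item Define
\[
P=\begin{pmatrix}0&W/d_2\\W^\top/d_1&0\end{pmatrix}.
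\]
If $\tn{B-V\star Q}\le z$ for a profile $Q$ and a deterministic $z$, then a center $q$ of $(B,V)$ satisfies
\[
\max_i\op{q_i-(PQ)_i}\le C(\eta b+\eta\|Q\|+z).
\]
In particular, $\|\Phi_3(V,V)\|\le C\eta$ on the torus, and $(W\circ(AV^\top))V=\cO(\eta a)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Mixing]\label{lem:mix}
If $v\in\R^n$ is constant on the orbits of the automorphisms, then for $t\ge0$ and $h\in[0,1]$,
\[
\|P^tv\|_\infty\le C2^{-t/\tau}\|v\|_\infty,\qquad
\|((1-h)I-hP)^tv\|_\infty\le C\Big(1-\frac h{2\tau}\Big)^t\|v\|_\infty .
\]
\end{lemma}

\begin{lemma}[Initialization]\label{lem:init}
Hypothesis~\ref{hyp} holds at $k=0$ whenever $C_1,C_2,C_3\ge C_*$, where $C_*\ge1$ depends only on $\beta$.
\end{lemma}

We next record how the tracked fields determine the iterates. Omit the index $k$, and suppose that $\Sigma+H=(U^\top X)(V^\top Y)^\top$ is invertible. Put
\[
\tilde A=A(\Sigma+H)^{-1},\qquad\tilde B=B(\Sigma+H)^{-\top},\qquad
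\hat U=U+\tilde A,\qquad\hat V=V+\tilde B .
\]
Then $U^\top\tilde A=V^\top\tilde B=0$, $\hat U=X(U^\top X)^{-1}$ and $\hat V=Y(V^\top Y)^{-1}$. Therefore
\begin{gather}
XY^\top=\hat U(\Sigma+H)\hat V^\top,\qquad
XX^\top=\hat U(\Sigma+D)\hat U^\top,\qquad
YY^\top=\hat V(\Sigma+D')\hat V^\top,\label{eq:rep}\\
E=\bar E+\tilde AB^\top,\qquad \bar E\triangleq(UH+A)V^\top+UB^\top .\label{eq:split}
\end{gather}
If $A,B,H$ have norm at most $L\le\smin/2$, the Neumann series for $(I+\Sigma^{-1}H)^{-1}$ gives
\begin{equation}\label{eq:tilde}
\|\tilde A\Sigma\|,\ \|\tilde B\Sigma\|\le2L,\qquad \|\tilde A\|,\ \|\tilde B\|\le2L/\smin .
\end{equation}
This holds both for $\op\cdot$ and for $\tn\cdot$.

Now assume Hypothesis~\ref{hyp} up to some $k<n^4$. Let $L_t=C_4\tau x_t$, where $C_4=C(C_1+C_2+C_3)$ is large enough that $A_t,B_t,H_t,Q_t$ have norm at most $L_t$, and $D_t,D_t'$ have norm at most $L_0$. We take $C_1=C_*$, then choose $C_2,C_3$, and choose $c_0$ last. In particular we may assume $L_0\le\smin/2$. The constants in $\cO(\cdot)$ do not depend on $C_1,\dots,C_4$. We will use
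\begin{equation}\label{eq:sizes}
\eta\smax\le L_0,\qquad L_0L_t=C_4^2\varepsilon\smin x_t,\qquad s\sum_{t\ge0}L_t=4C_4\varepsilon .
\end{equation}

\subsection{Inductive Step for Hypothesis \ref{hyp}(a)}

Write $L=L_k$. By \eqref{eq:split} and \eqref{eq:tilde}, $E$ is a sum of three products of a left and a right field, and in each term the two norms have product $O(L)$. Lemma~\ref{lem:sampling}(a),(c) then shows that
\[
SB'=\cO(Lb')\qquad\text{for each given right field with }\tn{B'}\le b'.
\]
By \eqref{eq:rep},
\begin{align*}
YY^\top-V\Sigma V^\top&=(\hat VD'+\tilde B\Sigma)\hat V^\top+V(\tilde B\Sigma)^\top,\\
SYX^\top S&=(S\hat V)(\Sigma+H)^\top(S^\top\hat U)^\top .
\end{align*}
Since $s\smax\le1/2$, equation \eqref{eq:E} becomes
\begin{equation}\label{eq:Elin}
E_{k+1}=E-s\,(SV\Sigma V^\top+U\Sigma U^\top S)+\cO(sL_0L).
\end{equation}

Let $q^{(k)}$ be the profile given by a center of $(B,V)$ on the rows and a center of $(A,U)$ on the columns. It has norm $O(L)$. Lemma~\ref{lem:sampling}(c),(d) gives
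\begin{equation}\label{eq:tangent}
(W\circ\bar E)V=U\star q^{(k)}+\cO(\eta L),\qquad U^\top(W\circ\bar E)V=\cO(\eta L).
\end{equation}
For the second bound, apply part (d) to $(W\circ((UH+A)V^\top))V$ and its transposed version to $U^\top(W\circ(UB^\top))$.

Profiles commute with $\Sigma$, so the quadratic term in \eqref{eq:split} satisfies
\[
(W\circ(\tilde AB^\top))V\Sigma=(\tilde A\Sigma)\star q^{(k)}+\cO(\eta\kappa L^2)=\cO(L^2).
\]
Together with \eqref{eq:tangent} and $EV=UH+A$, this yields
\begin{equation}\label{eq:SV}
U^\top SV\Sigma=H\Sigma+\cO(L_0L),\qquad
(I-UU^\top)SV\Sigma=(A+U\star q^{(k)})\Sigma+\cO(L_0L).
\end{equation}
Substitute \eqref{eq:SV} and its transposed version into \eqref{eq:Elin}:
\begin{align}
A_{k+1}&=A_k(I-s\Sigma)-s\,(U\star q^{(k)})\Sigma+\cO(sL_0L_k),\label{eq:Arec}\\
H_{k+1}&=H_k-s\,(H_k\Sigma+\Sigma H_k)+\cO(sL_0L_k).\label{eq:Hrec}
\end{align}
The recursion for $B_{k+1}$ is symmetric to \eqref{eq:Arec}. Define the next profile by
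\begin{equation}\label{eq:Qrec}
Q_{k+1}=Q_k(I-s\Sigma)-s\,q^{(k)}\Sigma .
\end{equation}
Then $A_{k+1}-U\star Q_{k+1}=(A_k-U\star Q_k)(I-s\Sigma)+\cO(sL_0L_k)$. The linear part of \eqref{eq:Hrec} equals $\frac12H_k(I-2s\Sigma)+\frac12(I-2s\Sigma)H_k$, and $0\preceq I-2s\Sigma\preceq(1-2s\smin)I$. By \eqref{eq:sizes}, each of the three norms in (a) at step $k+1$ is therefore at most
\[
(1-s\smin)C_1x_k+CC_4^2\varepsilon\,s\smin x_k\le(1-s\smin/2)\,C_1x_k\le C_1x_{k+1},
\]
provided that $c_0$ is small.

\subsection{Inductive Step for Hypothesis \ref{hyp}(b)}

For $t\le k$, Lemma~\ref{lem:sampling}(d) and Hypothesis~\ref{hyp}(a) show that $\xi_t=q^{(t)}-PQ_t$ obeys
\[
\|\xi_t\|\le C(\eta L_t+C_1x_t)\le2CC_1x_t .
\]
Fix $l\le r$ and put $h=s\sigma_l$. Let $Q_t^l,\xi_t^l\in\R^n$ collect the $l$th diagonal entries of these profiles. Then \eqref{eq:Qrec} reads
\[
Q_{t+1}^l=((1-h)I-hP)\,Q_t^l-h\,\xi_t^l .
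\]
Put $\rho_l=1-h/(2\tau)$, so that $\rho-\rho_l\ge h/(4\tau)$. Lemmas~\ref{lem:mix} and \ref{lem:init} give
\[
\|Q_{k+1}^l\|_\infty\le CC_*\tau x_0\rho_l^{k+1}+CC_1x_0\sum_{t=0}^kh\,\rho_l^{k-t}\rho^t\le CC_1\tau x_{k+1}.
\]
This proves (b) when $C_2$ is a large multiple of $C_1$.

\subsection{Inductive Step for Hypothesis \ref{hyp}(c)}

Use $YX^\top U=V\Sigma+E^\top U$ in \eqref{eq:XX}, and then apply \eqref{eq:SV}. For $t\le k$ we obtain
\[
D_{t+1}=D_t-s\,(H_t\Sigma+\Sigma H_t^\top)+\cO(sL_0L_t),\qquad
D_{t+1}'=D_t'-s\,(H_t^\top\Sigma+\Sigma H_t)+\cO(sL_0L_t).
\]
Let $\bar H=s\sum_{t\le k}H_t$. Summing \eqref{eq:Hrec} and using \eqref{eq:sizes},
\[
\bar H\Sigma+\Sigma\bar H=H_0-H_{k+1}+\cO(C_4\varepsilon L_0)=\cO(C_1x_0+C_4\varepsilon L_0).
\]
The matrices $\bar H\Sigma$ and $\Sigma\bar H$ arise from this core field by multiplying its $(l,l')$ entry by $\sigma_{l'}/(\sigma_l+\sigma_{l'})$ and by $\sigma_l/(\sigma_l+\sigma_{l'})$, respectively. By Lemma~\ref{lem:sampling}(a) they satisfy the same bound. Hence
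\[
\tn{D_{k+1}},\ \tn{D_{k+1}'}\le(C_*+CC_1+CC_4^2\varepsilon)\,\tau x_0\le C_3\tau x_0,
\]
when $C_3$ is a large multiple of $C_1$ and $c_0$ is small.

\subsection{Completion of the Proof}

The induction proves Hypothesis~\ref{hyp} up to $K=n^4$. We now restrict to $\theta=0$, which is the original target.

For $k\le K$, the identity $E_k=(UH_k+A_k)V^\top+\hat U_kB_k^\top$ gives $\op{E_k}\le CL_k$. Apply Lemma~\ref{lem:torus}(b) to these two products, with $\Phi(A,B)=AB^\top$ and the largest-entry norm. For independent Gaussian factors this norm is at most $C\sqrt{\bar r\log n}/n$ in $L^m$. This proves \eqref{eq:main} for $k\le K$.

The remaining iterations need no further randomness. Put $e_k=\fro{\bar E_k}$. We have $s\smin/\tau\ge n^{-2}$, so $\rho^K\le\exp(-n^2/4)$ and $e_K\le\sqrt{3r}\,L_K\le n^{-10}\smax$. The bounds on $\Phi_2(U,V)$, $\Phi_3(V,V)$ and their transposed versions in Lemma~\ref{lem:sampling} imply, for every $k$,
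\[
\fro{(W\circ\bar E_k)V}+\fro{(W\circ\bar E_k)^\top U}\le C\eta e_k .
\]
Suppose that $e_k\le n^{-10}\smax$ and $\op{D_k},\op{D_k'}\le2L_0$. By \eqref{eq:rep}--\eqref{eq:tilde},
\[
\fro{E_k-\bar E_k}\le2e_k^2/\smin,\qquad \fro{S_k}\le2ne_k,\qquad
\op{Y_kY_k^\top-V(\Sigma+D_k')V^\top}\le Ce_k,
\]
and similarly for $X_kX_k^\top$. Substituting into \eqref{eq:E} and \eqref{eq:XX},
\begin{gather*}
e_{k+1}\le\big(1-s\smin+Cs(\eta\smax+L_0+n^2e_k)\big)e_k\le(1-s\smin/2)\,e_k,\\
\op{D_{k+1}-D_k}+\op{D_{k+1}'-D_k'}\le Cne_k .
\end{gather*}
The increments of $D_k,D_k'$ sum to at most $Cn^3e_K\le L_0$, so both suppositions persist for all $k\ge K$. For these $k$, the left side of \eqref{eq:main} is at most $Cne_k\le Cn^{3/2}L_0\rho^k\le CL_0\rho^{k/2}$. Since $\rho^{1/2}\le1-s\smin/(8\tau)$, the theorem follows. \hfill$\square$

\section{Auxiliary Lemmas}

The matrix Chernoff inequality would give the next lemma with $r\log d$ in place of $r+\log d$. That loss would put a logarithm into the sample size.

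\begin{lemma}\label{lem:wishart}
Let $T_1,\dots,T_\ell\in\R^{d\times r}$ and $\Lambda_i=T_iT_i^\top$. Suppose that $\op{\sum_i\Lambda_i}\le a$ and $\max_i\op{\Lambda_i}\le b$. For independent standard Gaussian vectors $z_i\in\R^r$, put
\[
\Xi_1=\sum_iz_iz_i^\top\otimes\Lambda_i,\qquad \Xi_2=\sum_iT_iz_iz_i^\top T_i^\top .
\]
If $m\ge\log(dr)$, then $\Lm{\op{\Xi_1}}+\Lm{\op{\Xi_2}}\le C(a+b(r+m))$.
\end{lemma}

\begin{proof}
Scale so that $b=1$, and round $a$ up to an integer. Each $\op{\Xi_j}^{1/2}$ is the norm of a matrix that is linear in the $z_i$ with real coefficients. At the cost of a constant factor we may therefore take the $z_i$ to be standard complex Gaussian, with adjoints in place of transposes.

Let $\omega$ be the cycle $(1\,2\cdots m)$, and let $\#\pi$ count the cycles of a permutation $\pi$. Wick's formula gives
\begin{align*}
\E\tr\Xi_1^m&=\sum_\pi r^{\#(\omega\pi)}\sum_{i\circ\pi=i}\tr(\Lambda_{i_1}\cdots\Lambda_{i_m}),\\
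\E\tr\Xi_2^m&=\sum_\pi\ \sum_{i\circ\pi=i}\ \prod_{(t_1\cdots t_u)\text{ a cycle of }\omega\pi}\tr(\Lambda_{i_{t_1}}\cdots\Lambda_{i_{t_u}}).
\end{align*}
Each inner sum has one free index per cycle of $\pi$. We claim that in both lines the term of $\pi$ has modulus at most $d\,r^{\#(\omega\pi)}a^{\#\pi}$. The sum of these bounds is $d\,\E\tr(ZZ^*)^m$ for a standard complex Gaussian $Z\in\mathbb C^{r\times a}$. This is at most $dr\,(C(a+r+m))^m$, which proves the lemma.

To prove the claim, consider a product of rectangular contractions, each depending on at most one of $v$ free indices. Call it \emph{admissible} if, for every index $i$, the first and last factors depending on $i$ are two distinct factors of the form $I\otimes\Lambda_i^{1/2}$.

The sum of an admissible product over its indices has norm at most $a^v$. Indeed, attach to each index an auxiliary space $\R^\ell$ between its first and last occurrence. Replace its first factor $F(i)$ by $\sum_iF(i)\otimes e_i^\top$, its last by $\sum_iF(i)\otimes e_i$, and any other by $\sum_iF(i)\otimes e_ie_i^\top$. Let each factor act as the identity on the other auxiliary spaces. The new product equals the sum, and the three kinds of factors have norm at most $\sqrt a$, $\sqrt a$ and $1$.

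Writing $\Lambda_i=\Lambda_i^{1/2}\Lambda_i^{1/2}$ expresses a single trace as a sum of $d$ admissible scalar products. This proves the claim for $\Xi_1$.

For $\Xi_2$, the permutations $\pi$ and $\omega\pi$ generate a transitive group. We can therefore order the traces so that each one after the first shares an index with an earlier one. Expand the first as above. Rotate each later trace so that it begins with a shared index $i$, and write
\[
\tr(\Lambda_iR)=\sum_{l=1}^r(T_ie_l)^\top R\,(T_ie_l),
\]
splitting each factor of $R$ into two square roots. Each summand is a scalar. After tensoring its factors with an identity, we may insert it into the product built so far, directly after the first occurrence of $i$. The two factors containing $T_ie_l$ then lie strictly between the first and last occurrences of $i$, so the product remains admissible. In the end there are $d\,r^{\#(\omega\pi)-1}$ admissible scalar products, and the claim follows.
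\end{proof}

\begin{lemma}\label{lem:gauss}
For independent $\Gamma,\Gamma'$ of the appropriate shapes with independent $N(0,1/n)$ entries,
\[
\Lm{\|\Phi_j(\Gamma,\Gamma')\|}\le C\eta\qquad(j=1,2,3).
\]
Moreover, the seminorm $\nu(B)=\max_i\op{\sum_j|W_{ij}|\,b_jb_j^\top}^{1/2}$ satisfies $\Lm{\nu(\Gamma')}\le C$.
\end{lemma}

\begin{proof}
A maximum over $n$ indices costs only a constant factor in $L^m$. Let $y_j^\top$ be the rows of $\Gamma'$, and put $T_i=\diag(W_{i1},\dots,W_{id_2})\Gamma'$ and $\Lambda_i=T_iT_i^\top$. Apply Lemma~\ref{lem:wishart} with $d=1$ and the scalar coefficients $|W_{ij}|$, and then with $W_{ij}^2$. By \eqref{eq:W},
\[
\Lm{\nu(\Gamma')^2}\lesssim\frac{n+\bar r/p}{n}\lesssim1,\qquad
\Lm{\max_i\op{\Lambda_i}}\lesssim\frac{n/p+\bar r/p^2}{n}\lesssim\frac1p .
\]
Let $w_j$ be the columns of $W$. The matrix $\sum_i\Lambda_i$ is the Gram matrix of the vectors $y_j\otimes w_j$, so its norm equals that of $\sum_jy_jy_j^\top\otimes w_jw_j^\top$. Lemma~\ref{lem:wishart} gives
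\[
\Lm{\op{\textstyle\sum_i\Lambda_i}}\lesssim\frac{\op W^2+\bar rn/p}{n}\lesssim n\eta^2 .
\]

Now condition on $\Gamma'$, and write the rows of $\Gamma$ as $z_i^\top/\sqrt n$. Row $i$ of $\Phi_1$ is $(T_iz_i)^\top/\sqrt n$, and row $i$ of $\Phi_2[Z]$ is $(T_i^\top Zz_i)^\top/\sqrt n$. Thus $\|\Phi_1\|^2=\op{\Xi_2}/n$ and $\|\Phi_2\|^2=\op{\Xi_1}/n$. By Lemma~\ref{lem:wishart} and the bounds above, both are at most $C(\eta^2+\bar r/(np))\le C\eta^2$ in $L^m$.

Finally, the $i$th component of $\Phi_3(\Gamma,\Gamma')$ is $\Gamma^\top T_i$. Since $T_i$ has rank at most $r$, its conditional $L^m$ norm is at most $C\op{T_i}\sqrt{\bar r/n}$. This gives the bound $C\sqrt{\bar r/(np)}\le C\eta$.
\end{proof}

\section{Proofs of Lemmas in Theorem \ref{thm:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:torus}}

We use two standard facts.

First, let $\xi$ be a centered Gaussian vector with covariance at most $I/n$. Then $\Lm{|\xi|}\le\Lm{|\Gamma|}$ for every seminorm. This follows by adding an independent Gaussian vector and applying Jensen's inequality.

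Second, Morrey's inequality on the two-dimensional torus states that
\begin{equation}\label{eq:morrey}
\sup_{\theta,\theta'}|u(\theta)-u(\theta')|\le C\sum_{a=1}^2\Big(\int|\partial_au|^4\,\dd\theta\Big)^{1/4}
\end{equation}
for $C^1$ functions $u$. It extends from scalars to any seminorm by duality. We normalize $\dd\theta$ to have mass one, so the exponent $4$ may be replaced by $m$.

(a) For fixed $\theta$, the velocity $\partial_ag_\theta$ is a centered Gaussian vector with covariance at most $I/n$, and it is independent of $g_\theta$. Put
\[
\zeta_a(\theta)=\frac{|\dd F(g_\theta)[\partial_ag_\theta]|}{\|\dd F(g_\theta)\|},
\]
with value zero if $g_\theta$ is outside the domain or the denominator vanishes. Conditioning on $g_\theta$ and using the first fact gives $\Lm{\zeta_a(\theta)}\le\Lm{|\Gamma|}$. By Fubini's theorem and Markov's inequality,
\[
\Big(\int\zeta_a^m\,\dd\theta\Big)^{1/m}\le e\,\Lm{|\Gamma|}
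\]
outside an event of probability $e^{-m}\le n^{-40}$. This probability does not depend on any bound for $\dd F$, which is why the exceptional probabilities only add up during the induction.

Now \eqref{eq:morrey} bounds the oscillation. A left or right field changes sign when $\theta_1$ or $\theta_2$, respectively, increases by $\pi$. Its supremum is therefore at most half its oscillation.

(b) Let $\phi=\Lm{\|\Phi(\Gamma,\Gamma')\|}$, and define the deterministic seminorm $|y|_*=\Lm{\|\Phi(\Gamma,y)\|}$. Then $\Lm{|\Gamma'|_*}=\phi$, so (a) gives $\sup_\theta|F'|_*\le C[F']\phi$. Conditionally on $g_\theta$, the ratio
\[
\frac{\|\Phi(\dd F(g_\theta)[\partial_ag_\theta],\,F'(g_\theta))\|}{\|\dd F(g_\theta)\|\;|F'(g_\theta)|_*}
\]
has $L^m$ norm at most one, with the same convention as before. Here the numerator vanishes whenever the denominator does. As in (a), the $L^m(\dd\theta)$ norm of the numerator is thus at most $C[F][F']\phi$ outside an event of probability $Cn^{-40}$.

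The same argument applies when the derivative falls on $F'$. The product rule and \eqref{eq:morrey} bound the oscillation of $\Phi(F,F')$. If one field is left and the other is right, then $\Phi(F,F')$ changes sign under $\theta_1\mapsto\theta_1+\pi$, which bounds its supremum. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:center}}

The independent points $g$ and $g'$ both lie on the torus. Hence $\Pr(\|F(g)-F(g')\|>t)\le\delta$, and by Fubini's theorem some deterministic $h_0$ satisfies $\Pr(\|F(g)-h_0\|\le t)\ge3/4$. By equivariance, every image of $h_0$ under the group has the same property, and so lies within $2t$ of $h_0$. The group average $h$ of $h_0$ is invariant, and $\|h-h_0\|\le2t$.

Let $\alpha=\Pr(\|F(g)-h_0\|>2t)$. Independence gives $3\alpha/4\le\delta$. Outside an event of probability $\alpha^2\le2\delta^2$, at least one of $F(g),F(g')$ is within $2t$ of $h_0$. On $\mathcal E$, every value on the torus is then within $3t$ of $h_0$, and so within $5t$ of $h$. \hfill$\square$

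\subsection{Proof of Lemma \ref{lem:sampling}}

When applying Lemma~\ref{lem:center}, we extend functions by zero outside their domains.

(a) The matrix $A\star q$ is a left field with $[A\star q]\le a\|q\|$, so \eqref{eq:free} applies. The matrix $\Theta\circ H$ is a core field with $[\Theta\circ H]\le h$. By Lemmas~\ref{lem:torus}(a) and \ref{lem:center}, it stays within $Ch$, in spectral norm, of an invariant matrix. That matrix commutes with every $J$ and is therefore diagonal. Its entries are at most $Ch$ in modulus, because the diagonal entries of $\Theta\circ H$ are at most $h$.

(b) The bounds on $\Phi_1$ and $\Phi_2$ follow from Lemmas~\ref{lem:torus}(b) and \ref{lem:gauss}. By Cauchy--Schwarz, $\|\Phi_3(B,B')\|\le\nu(B)\nu(B')$, and this is at most $Cbb'$ by Lemmas~\ref{lem:torus}(a) and \ref{lem:gauss}.

(c) Lemmas~\ref{lem:torus}(b) and \ref{lem:gauss} give $\osc\|\Phi_3(B,B')\|\le C\eta bb'$. The group permutes the components of $\Phi_3$ and conjugates them by $J$, so the invariant families are exactly the profiles. Lemma~\ref{lem:center} provides $q$, and (b) bounds its norm. Exchanging $B$ and $B'$ transposes each component, which leaves $q$ unchanged.

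Since $(W\circ(AB^\top))B'=A\star\Phi_3(B,B')$, the left field $F=(W\circ(AB^\top))B'-A\star q$ has derivative
\[
\dd F=\dd A\star\big(\Phi_3(B,B')-q\big)+\Phi_2(A,B')[\dd B]+\Phi_1(A,B)\,\dd B' .
\]
Each term has norm at most $C\eta abb'$ on the torus. Now \eqref{eq:free} gives \eqref{eq:key}.

(d) Let $q'$ be a center of $(V\star Q,V)$. The rows of $V$ satisfy $\E v_jv_j^\top=I/d_2$, so the $i$th component of $\Phi_3(V\star Q,V)$ has expectation $(PQ)_i$. This component has norm at most $n^2\|Q\|$ almost surely. It lies within $C\eta\|Q\|$ of $q_i'$ with probability at least $1-n^{-20}$. Since $\eta\ge n^{-1/2}$, taking expectations gives $\op{q_i'-(PQ)_i}\le C\eta\|Q\|$.

By (b), $\|\Phi_3(B-V\star Q,V)\|\le Cz$. Comparing $q$ and $q'$ at any point of the torus proves the stated bound. For the last assertion take $B=V$ and $Q\equiv I$, and note that $\|PQ\|\le\gamma$. \hfill$\square$

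\subsection{Proof of Lemma \ref{lem:mix}}

The matrix $P$ preserves the vectors that are constant on orbits. For a transitive pattern these vectors are constant on each side, so $\|Pv\|_\infty\le\gamma\|v\|_\infty\le\|v\|_\infty/2$. This proves the first bound in that case.

In general, let $u_t=\|P^t\|_{\infty\to\infty}$. Let $\bar P$ be defined like $P$, with the all-ones matrix in place of $W$. The matrix $P+\bar P$ is nonnegative, with row sums at most $1+\gamma$. The degree conditions also give $\|\bar PP\|_{\infty\to\infty}\le\gamma$. From
\[
P^{t+1}=(P+\bar P)P^t-(\bar PP)P^{t-1}
\]
we get $u_{t+1}\le(1+\gamma)u_t+\gamma u_{t-1}$. Thus $u_t\le3(1+2\gamma)^t$, which is at most $3e^2$ for $t\le\tau$ because $\gamma\tau\le1$.

Next, measure a vector by the larger of its root-mean-square values on the two sides. Then $P$ contracts by the factor $\gamma$. By \eqref{eq:W}, $P$ maps this norm to $\ell_\infty$ with constant $\sqrt{3/p}$. Hence $u_\tau\le\sqrt{3/p}\,\gamma^{\tau-1}\le1/2$, and submultiplicativity gives the first bound.

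The second bound follows from the binomial theorem and $1-h+h2^{-1/\tau}\le1-h/(2\tau)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:init}}

We omit the index $0$. Put $N=W\circ M_\star$, so that $XY^\top=\mathcal T_r(M_\star+N)$. Lemma~\ref{lem:sampling}(b),(d) gives
\[
\op N\le C\eta\smax<\smin/10\ \text{ on the torus},\qquad NV,\ N^\top U=\cO(\eta\smax).
\]
On the open invariant set where $\op N<\smin/10$, the top $r$ singular values of $M_\star+N$ are separated from the others. So $XY^\top$, $XX^\top$ and $YY^\top$ are smooth there. They respect the symmetries, as do the recursions \eqref{eq:E} and \eqref{eq:XX}. Thus the quantities in Hypothesis~\ref{hyp} are fields at every step.

Since $\op E\le2\op N$, the identities \eqref{eq:rep} apply, and \eqref{eq:tilde} gives $\op{\tilde A},\op{\tilde B}\le C\eta\kappa$ on the torus.

\emph{Step 1: the singular subspaces.} The columns of $\hat V$ span the top right singular space, so $XY^\top\hat V=(M_\star+N)\hat V$. By \eqref{eq:rep}, this reads
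\[
\hat U(\Sigma+H)(I+\tilde B^\top\tilde B)=U\Sigma+N\hat V .
\]
Put $R=U^\top N\hat V$. Multiplying by $U^\top$ and substituting back gives
\begin{equation}\label{eq:ric}
(\Sigma+H)(I+\tilde B^\top\tilde B)=\Sigma+R,\qquad
\tilde A\Sigma=NV+N\tilde B-\hat UR .
\end{equation}
Let $L$ be any bound on $\tn{\tilde A\Sigma}$ and $\tn{\tilde B\Sigma}$, and set $y=\eta\smax+\eta\kappa L$. The matrices $\hat U,\hat V$ have spectral norm at most $2$ and derivative of norm at most $C(1+L/\smin)$. Since $R=(N^\top U)^\top\hat V$, the product rule shows that $R$ and $\hat UR$ are $\cO(y)$. Therefore
\begin{equation}\label{eq:self}
\tilde A\Sigma=N\tilde B+\cO(y),\qquad \tilde B\Sigma=N^\top\tilde A+\cO(y).
\end{equation}

No probabilistic lemma was used in this step so far. We may thus first take $L$ to be the larger of the two actual norms, which is finite by compactness. The crude bound $[N]\le C\smax/p$ and the product rule turn \eqref{eq:self} into $L\le Cn\smax+C\eta\kappa L$. This gives the deterministic bound $L\le Cn\smax$.

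Now let $L$ be any valid deterministic bound. Let $q$ be a center of $(V,\tilde B\Sigma)$ on the rows and of $(U,\tilde A\Sigma)$ on the columns, so $\|q\|\le CL$. By \eqref{eq:key},
\[
N\tilde B\Sigma=(U\Sigma)\star q+\cO(\eta\smax L).
\]
Multiply by $\Sigma^{-1}$, which commutes with $q$, and use \eqref{eq:self}:
\begin{equation}\label{eq:initdec}
\tilde A\Sigma=U\star q+\cO(y),\qquad \tilde B\Sigma=V\star q+\cO(y).
\end{equation}
Lemma~\ref{lem:sampling}(d) then gives $\|q-Pq\|\le Cy$. Since $q=\sum_{t\ge0}P^t(q-Pq)$, Lemma~\ref{lem:mix} yields $\|q\|\le C\tau y$. By \eqref{eq:initdec}, the bound $L$ can be replaced by
\[
C\tau y\le C\tau\eta\smax+L/2 .
\]
After $O(\log n)$ repetitions we may take $L=C\tau x_0$. One more repetition gives \eqref{eq:initdec} with $y\le Cx_0$ and $\|q\|\le C\tau x_0$. Set $Q_0=q$. This proves (b).

\emph{Step 2: the error.} We have $L^2/\smin\le C\varepsilon x_0$, so \eqref{eq:ric} gives
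\[
H=\big(R-(\tilde B\Sigma)^\top\tilde B\big)(I+\tilde B^\top\tilde B)^{-1}=\cO(x_0).
\]
Hence $A=\tilde A\Sigma+\tilde AH=U\star Q_0+\cO(x_0)$, and similarly for $B$. This proves (a).

\emph{Step 3: the Gram matrices.} The initialization satisfies $X^\top X=Y^\top Y$, so $(XX^\top)^2=(XY^\top)(XY^\top)^\top$. Multiplying by $U^\top$ and $U$ gives
\begin{equation}\label{eq:gram}
(\Sigma+D)(I+\tilde A^\top\tilde A)(\Sigma+D)=(\Sigma+H)(\Sigma+H)^\top+B^\top B .
\end{equation}
Let $\Psi(Z)=\int_0^\infty e^{-t\Sigma}Ze^{-t\Sigma}\,\dd t$. This map inverts $Z\mapsto Z\Sigma+\Sigma Z$, and has norm at most $1/(2\smin)$ for both $\op\cdot$ and $\tn\cdot$. Equation \eqref{eq:gram} is equivalent to
\begin{equation}\label{eq:fix}
D=\Psi(H\Sigma+\Sigma H^\top)+\Psi\big(HH^\top+B^\top B-D^2-(\tilde A\Sigma+\tilde AD)^\top(\tilde A\Sigma+\tilde AD)\big).
\end{equation}
By Lemma~\ref{lem:sampling}(a), the first term is $\cO(x_0)$. Enlarge the constant in $L$ so that this term, $H$ and $B$ all have norm at most $L$.

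Fix a point of the torus. For symmetric $D$ with $\op D\le2L$, the second term of \eqref{eq:fix} has spectral norm at most $CL^2/\smin\le L$. By Brouwer's theorem, \eqref{eq:fix} has a solution in this ball, and for that solution $\Sigma+D\succ0$. Equation \eqref{eq:gram} has only one solution with $\Sigma+D\succeq0$, as one sees by multiplying on both sides by $(I+\tilde A^\top\tilde A)^{1/2}$ and taking square roots. So the actual $D$ satisfies $\op D\le2L$.

Differentiating \eqref{eq:fix} now gives $[D]\le L+C(L/\smin)(L+[D])$, and hence $[D]\le CL$. The same argument applies to $D'$. This proves (c). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{zhang} X. Zhang, S. Chen, J. Li, X. Pang, and M. Gong, ``Global convergence analysis of vanilla gradient descent for asymmetric matrix completion,'' arXiv:2508.09685, 2025.
\bibitem{ct} E. J. Cand\`es and T. Tao, ``The power of convex relaxation: Near-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
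\bibitem{kmo} R. H. Keshavan, A. Montanari, and S. Oh, ``Matrix completion from a few entries,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{ma} C. Ma, K. Wang, Y. Chi, and Y. Chen, ``Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
\bibitem{cll} J. Chen, D. Liu, and X. Li, ``Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{mf} J. Ma and S. Fattahi, ``Convergence of gradient descent with small initialization for unregularized matrix completion,'' in \emph{Proc. COLT}, 2024.
\bibitem{dhl} S. S. Du, W. Hu, and J. D. Lee, ``Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced,'' in \emph{Proc. NeurIPS}, 2018.
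\bibitem{mlc} C. Ma, Y. Li, and Y. Chi, ``Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
\bibitem{sz} D. St\"oger and Y. Zhu, ``Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity,'' in \emph{Proc. COLT}, 2025.
\bibitem{cly} J.-F. Cai, X. Lu, and J. You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.
\bibitem{h1} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
\bibitem{yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\bibitem{h2} E. Hariri, ``Optimal sampling and nonconvex recovery for matrix completion,'' arXiv:2612.47139, 2026.
\bibitem{hss} E. Heiman, G. Schechtman, and A. Shraibman, ``Deterministic algorithms for matrix completion,'' \emph{Random Struct. Algorithms}, vol. 45, 2014.
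\bibitem{bj} S. Bhojanapalli and P. Jain, ``Universal matrix completion,'' in \emph{Proc. ICML}, 2014.
\bibitem{llr} Y. Li, Y. Liang, and A. Risteski, ``Recovery guarantee of weighted low-rank approximation via alternating minimization,'' in \emph{Proc. ICML}, 2016.
\bibitem{bv} S. P. Burnwal and M. Vidyasagar, ``Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: Exact and stable recovery,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{sc} A. Singer and M. Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 31, 2010.
\bibitem{pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol. 1206. Springer, 1986.
\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen, ``Random matrices and $K$-theory for exact $C^*$-algebras,'' \emph{Doc. Math.}, vol. 4, 1999.
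\bibitem{buch} A. Buchholz, ``Operator Khintchine inequality in non-commutative probability,'' \emph{Math. Ann.}, vol. 319, 2001.
\bibitem{cr} E. J. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol. 9, 2009.
\bibitem{cg} Y. Cheng and R. Ge, ``Non-convex matrix completion against a semi-random adversary,'' in \emph{Proc. COLT}, 2018.
\bibitem{lps} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol. 8, 1988.
\end{thebibliography}

\end{document}
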